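# The Price of Additive Co-Clustering: Small Stencils Need Superlinearly Many Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive co-clustering, introduced by Beutel, Ahmed and Smola, approximates a matrix by a sum of $k\times k$ co-clusterings called stencils. We ask how many stencils are needed for a rank-$r$ matrix with entries in $[-1,1]$, at a fixed entrywise error $\varepsilon\in(0,1)$. One large co-clustering needs only $O(r)$ label bits per row and column, which suggests that $O(r)$ stencils of constant size should suffice. We show that they do not.

For an explicit matrix, in which a rating is the average of a user's opinions of a movie's genres, the optimal number of stencils is $\Theta(r\log\log r/k)$ when $2\le k\le\log\log r$. For the worst bounded matrices of rank at most $r$ we prove a lower bound of $\Omega(r\log r/(k\log\log r))$. For fixed $k$ this determines the worst case to be $r(\log r)^{1+o(1)}$. Both lower bounds hold even if only the columns are clustered. The hard matrices have dimensions exponential in a power of $r$.

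## 1 Introduction

If a ratings matrix is explained by $r$ real factors, how many discrete attributes does it take to reproduce every rating approximately? The ACCAMS model of Beutel, Ahmed and Smola [6] makes this question concrete. It gives each user and each movie $s$ labels from $\{1,\dots,k\}$ and predicts a rating by adding $s$ table entries. Their analysis uses covering numbers to bound the entrywise error of one co-clustering, and proposes iterating the bound to obtain linear convergence.

For a rank-$r$ matrix with entries in $[-1,1]$, a covering argument shows that one co-clustering with $k^s$ clusters per side has entrywise error at most $5k^{-s/r}$. A sum of $s$ small co-clusterings uses the same number of label bits and far smaller tables. It is natural to hope that it achieves a comparable error, say $Ce^{-cs/r}$.

We prove that no such guarantee holds for any fixed $k$, and we determine the loss up to lower-order factors. This does not contradict the approximation theorem of [6], which is normalized by singular values. It limits how far that theorem can be strengthened for bounded ratings.

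### 1.1 Averages of attributes

The obstruction appears in a very simple preference model. There are $r$ genres. A user $x\in\{-1,1\}^r$ likes or dislikes each of them. A movie is a nonempty set $S\subseteq[r]$ of genres, and its rating is

$$G_r(x,S)=\frac1{|S|}\sum_{i\in S}x_i .$$

We call $G_r$ the *genre matrix*. It has rank $r$, and $r$ bits identify a user or a movie.

### 1.2 Stencils

The sum in $G_r$ is easy to express with one small co-clustering, or *stencil*, per genre. The difficulty is the division by $|S|$. Rounding $1/|S|$ to one of $O(\log r)$ values and treating each value separately takes $O(r\log r)$ stencils.

We show that $O(r)$ stencils can serve all movies with $r/|S|$ between $\lambda$ and $\lambda^{24/23}$, for any $\lambda\ge 2$. About $\log\log r$ such ranges cover all movies. We also show that the resulting count is optimal up to a constant factor.

### 1.3 Contributions

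Fix $\varepsilon\in(0,1)$ and let $r$ be large. The zero matrix has error at most $1$, so this covers every nontrivial constant accuracy.

- **A tight bound for the genre matrix.** Entrywise error $\varepsilon$ takes $\Theta(r\log\log r/k)$ stencils for $2\le k\le\log\log r$. It takes $\Theta(r/\log k)$ stencils for $(\log\log r)^2\le k\le2^r$. Thus the optimal $\Theta(r)$ label bits are attainable, but only if $k$ grows (Theorem 6).
- **A nearly tight worst case.** Some matrices of rank at most $r$ with entries in $[-1,1]$ require $sk=\Omega(r\log r/\log\log r)$ (Theorem 10). All such matrices can be approximated with $r(\log r)^{1+o(1)}$ stencils of size $2\times2$ (Proposition 11).
- **Lower bounds for binary latent features.** Both lower bounds apply to the inner dimension of any approximation $FB$ with $B$ binary and $F$ an unrestricted real matrix.

**Outline.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 treats the genre matrix and Section 5 the worst case. Section 6 discusses what remains open.

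## 2 Related Work

**Additive models.** Sums of weighted rectangles go back at least to the cut decompositions of Frieze and Kannan [9], and have recently been used to compress neural networks [16]. Binary latent feature models [11] and additive quantization [4] discretize only one side of the matrix. All of these have the form $FB$ with $B$ binary. For this general form, at constant entrywise error on bounded rank-$r$ matrices, we know of no earlier lower bound beyond the $\Omega(r)$ given by counting.

**Rectangles versus rank.** Hambardzumyan, Lovett and Shirley [14] write every Boolean matrix of rank $r$ as a signed sum of $O(r\log r)$ rectangles. They ask whether $O(r)$ suffice. Theorem 10 shows that, in the approximate version for bounded real matrices, the logarithm is necessary up to a factor $\log\log r$. Our matrices are not Boolean, so their question is not answered here.

**Quantization in normed spaces.** In Euclidean space, Kashin representations give linearly decoded codes with $O(r)$ bits at constant error [15]. Alon and Klartag [1] determine the cost of storing Euclidean inner products. Closest to our setting, Casazza et al. [7] prove lower bounds for quantized frames in Banach spaces by volume arguments. Their generators lie in the space being approximated, and they impose conditions on the coefficients or on the generated zonotope. In our setting the columns of $F$ may be arbitrarily large and may lie outside the column space of the target.

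**Techniques.** Our upper bound for $G_r$ uses the $\ell_1$ expansion inequality of Berinde et al. [5]. It also uses the fact that kernels of sparse expanding matrices are well spread [12, 13]. We prove the versions we need. The worst-case matrix is a multiscale variant of Gluskin's random polytopes [10], and its analysis uses a rearrangement inequality of Cordero-Erausquin et al. [8].

## 3 Matrix Approximation

Logarithms are natural unless a base is shown. We write $\|\cdot\|_\infty$ for the largest absolute entry and $|\cdot|$ for the Euclidean norm of a vector. Unless stated otherwise, constants $c,C>0$ and asymptotic notation may depend on $\varepsilon$ only, and $r$ is large in terms of $\varepsilon$.

### 3.1 Model

**Definition 1 (Stencil number and binary width).** A $k\times k$ *stencil* is a matrix with entries $T_{c_i,c'_j}$, where $T\in\mathbb R^{k\times k}$ and the labels $c_i,c'_j$ lie in $[k]$.

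For $M\in\mathbb R^{m\times n}$, let $s_k(M,\varepsilon)$ be the least number of such stencils whose sum is within $\varepsilon$ of $M$ in every entry. Let $w(M,\varepsilon)$ be the least $d$ such that $\|M-FB\|_\infty\le\varepsilon$ for some $F\in\mathbb R^{m\times d}$ and $B\in\{0,1\}^{d\times n}$.

Taking the indicators of the column clusters as the rows of $B$ gives

$$w(M,\varepsilon)\le k\,s_k(M,\varepsilon). \tag{1}$$

This argument does not use the bound on the number of row clusters. As in [6], a sum of $s$ stencils costs $s\log_2k$ label bits per row and column.

Our benchmark is the following standard covering bound (compare [2]).

**Lemma 2 (One large co-clustering).** *If $M$ has rank at most $r$ and $\|M\|_\infty\le1$, then one stencil with at most $(1+4/\varepsilon)^r$ clusters per side approximates $M$ within $\varepsilon$.*

*Proof.* The rows lie in the unit ball of a normed space of dimension at most $r$. By comparing volumes, a maximal $\varepsilon/2$-separated set of rows has at most $(1+4/\varepsilon)^r$ members. The same holds for the columns. Replace $M_{ij}$ by $M_{i'j'}$, where $i'$ and $j'$ are the nearest selected row and column. ∎

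### 3.2 Counting tools

Both lower bounds count sums of binary label vectors. We construct many distinct sums with small integer entries, and conclude that the dimension $d$ must be large. Sums of sets below are Minkowski sums.

**Lemma 3 (Digits).** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$. Suppose that distinct elements of a finite set $Q$ are at distance between $\alpha>0$ and $R\alpha$, where $R\ge1$. For integers $A\ge2R+1$ and $t\ge1$, put*

$$Q^{[t]}=Q+AQ+\dots+A^{t-1}Q .$$

*Then $Q^{[t]}$ has $|Q|^t$ elements, at mutual distance at least $\alpha/2$. In every seminorm, its diameter is at most $A^t$ times that of $Q$.*

*Proof.* Suppose two digit sequences last differ at position $j$. Their sums are then at distance at least

$$A^j\alpha-R\alpha\frac{A^j-1}{A-1}\ge \frac{A^j\alpha}{2}.$$

The diameter bound is the triangle inequality. ∎

We also use the Sauer–Shelah lemma [17]. It says that a subset of $\{0,1\}^N$ with more than $\sum_{i<r}\binom Ni$ elements projects onto all of $\{0,1\}^I$ for some $r$-element set $I$. A standard consequence concerns a $D$-dimensional linear space of real functions $\varphi$ on $N$ points: there are at most $(N+1)^D$ different sets $\{\varphi\ge0\}$.

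## 4 The Genre Matrix

Write $y_S=\mathbf 1_S/|S|$, so that $G_r(x,S)=\langle x,y_S\rangle$.

### 4.1 Spreading large weights

The next lemma turns a vector with a few large entries into a slightly longer vector with bounded entries. All inner products with sign vectors are preserved exactly.

**Lemma 4 (Spreading).** *Let $N=64r$. There is a map $a:\{-1,1\}^r\to\{-1,0,1\}^N$ with the following property. For every integer $h\ge1$ and every $u\in\mathbb Z^r$ with $\sum_i|u_i|^{24}\le h^{24}r$, there is $b(u)\in\mathbb Z^N$ such that*

$$\|b(u)\|_\infty\le17h\qquad\text{and}\qquad\langle a(x),b(u)\rangle=\langle x,u\rangle\quad\text{for all }x .$$

*Proof.* **Step 1: an expanding matrix.** Each of $N$ columns picks $8$ of $r$ rows, independently, uniformly and with repetition. Let $H$ record the multiplicities, and put $\alpha=2^{-30}$.

A set of $i$ columns meets fewer than $6i$ rows only if at least $2i$ of its $8i$ picks repeat an earlier one. For $i\le\alpha N$, the probability that this happens for some set of size $i$ is at most

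$$\binom Ni2^{8i}(8i/r)^{2i}\le(2^{26}e\,i/N)^i\le4^{-i}.$$

So we can fix an outcome in which every set of $i\le\alpha N$ columns meets at least $6i$ rows.

Split each row into as few rows as possible of sum at most $512$. This preserves expansion and the column sums. It leaves at most $r+8N/512=2r$ rows.

**Step 2: sparse vectors.** Let $z$ have at most $\alpha N$ nonzero entries. Order them by decreasing magnitude, and list their picks in that order. Let $n_i$ count the picks of the $i$-th column that land in a row already hit.

Expansion gives $n_1+\dots+n_j\le2j$ for all $j$. Summation by parts then gives $\sum n_i|z_i|\le2\|z\|_1$. In each row, the magnitude of the sum is at least that of its first term minus those of the others. Therefore

$$\|Hz\|_1\ge8\|z\|_1-2\sum_in_i|z_i|\ge4\|z\|_1 .$$

**Step 3: the kernel is spread.** Let $Hz=0$, and write $z_U$ for the restriction of $z$ to a nonempty set $U$ of columns. Let $U^+\supseteq U$ consist of all columns that share a row with $U$. Then $|U^+|\le2^{12}|U|$.

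The vector $Hz_{U^+}$ vanishes on the rows meeting $U$, and equals $Hz_{U^+\setminus U}$ on the other rows. If $2^{12}|U|\le\alpha N$, Step 2 gives $4\|z_{U^+}\|_1\le8\|z_{U^+\setminus U}\|_1$. Equivalently, $\|z_U\|_1\le\frac12\|z_{U^+}\|_1$.

Iterate this $j$ times, where $j\ge 0$ is the largest integer with $2^{12j}|U|\le\alpha N$. We obtain

$$\|z_U\|_1\le12\,(|U|/N)^{1/12}\|z\|_1 . \tag{2}$$

If $|U|>\alpha N$, then (2) holds trivially.

**Step 4: encoding users.** On $\{0,1\}^N$ the map $H$ takes at most $513^{2r}\le2^{20r}$ values. Some fibre therefore has at least $2^{44r}$ elements, which exceeds $(64e)^r\ge\sum_{i<r}\binom Ni$. By Sauer–Shelah, this fibre projects onto $\{0,1\}^I$ for a set $I$ of size $r$. We identify $I$ with $[r]$.

Let $a(x)$ be the difference of two elements of the fibre that restrict to $(\mathbf 1+x)/2$ and $(\mathbf 1-x)/2$. Then $Ha(x)=0$, and $a(x)$ restricts to $x$ on $I$.

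**Step 5: encoding weights.** Extend $u$ by zero outside $I$. The set $U_t=\{i:|u_i|\ge t\}$ has at most $N(h/t)^{24}$ elements. For $z\in\ker H$, inequality (2) gives

$$|\langle u,z\rangle|\le\sum_{t\ge1}\|z_{U_t}\|_1\le\Big(h+12h^2\sum_{t>h}t^{-2}\Big)\|z\|_1\le13h\|z\|_1 .$$

By Hahn–Banach, some real vector $v$ satisfies $\|u-H^\top v\|_\infty\le13h$. Round $v$ to a nearest integer vector $v'$, and set $b(u)=u-H^\top v'$. The columns of $H$ sum to $8$, so rounding changes each coordinate by at most $4$. Finally, $Ha(x)=0$ gives $\langle a(x),b(u)\rangle=\langle x,u\rangle$. ∎

### 4.2 Sums of labels

For the lower bound, suppose that $\|G_r-FB\|_\infty\le\varepsilon$. Let $f_x\in\mathbb R^d$ be the rows of $F$, and let $b_S\in\{0,1\}^d$ be the columns of $B$. Define a seminorm by

$$\|v\|=\max_x|\langle f_x,v\rangle| .$$

Since $\max_x|\langle x,y\rangle|=\|y\|_1$, all real coefficients $\tau_S$ satisfy

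$$\Big|\,\big\|\textstyle\sum\tau_Sb_S\big\|-\big\|\sum\tau_Sy_S\big\|_1\Big|\le\varepsilon\sum|\tau_S| . \tag{3}$$

The key observation concerns sums of the labels of $\lambda$ disjoint movies. Such sums vary by about $\lambda$ in this seminorm, but only by about $\sqrt\lambda$ in each coordinate.

**Lemma 5 (Concentrated, separated sums).** *There is $\kappa=\kappa(\varepsilon)>0$ with the following property. For each integer $1\le\lambda\le\sqrt r$, there is a set $Q_\lambda$ of at least $e^{\kappa r}$ sums of $\lambda$ columns of $B$ such that distinct $v,v'\in Q_\lambda$ satisfy*

$$(1-\varepsilon)\lambda\le\|v-v'\|\le4\lambda,\qquad\|v-v'\|_\infty\le\sqrt{2\lambda\log(4d)} .$$

*Proof.* Put $\beta=(1+\varepsilon)/2$, and fix an integer $\nu$ with $1-1/\nu>\beta$. Let $p=\lfloor r/(\nu\lambda)\rfloor$, so that $\lambda p\ge r/(2\nu)$. Choose $\lambda p$ disjoint groups of $\nu$ genres, arranged in $\lambda$ blocks of $p$ groups.

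A word $u\in[\nu]^{\lambda p}$ selects one genre from each group. Let $S_i(u)$ be the $p$ genres selected in block $i$, and put $v(u)=\sum_{i\le\lambda}b_{S_i(u)}$.

For uniform $u$ the $\lambda$ summands are independent. By Hoeffding's inequality and a union bound, at least half of the words satisfy

$$\|v(u)-\mathbb Ev\|_\infty\le\sqrt{\lambda\log(4d)/2}.$$

Hoeffding's inequality also shows that a Hamming ball of radius $\beta\lambda p$ contains at most a fraction $\exp(-2(1-1/\nu-\beta)^2\lambda p)$ of all words. From the good half we can therefore greedily choose at least $e^{\kappa r}$ words at mutual Hamming distance at least $\beta\lambda p$.

For two chosen words, the vectors $\sum_iy_{S_i(u)}$ are at $\ell_1$ distance between $2\beta\lambda$ and $2\lambda$. By (3), the distance between the corresponding vectors $v(u)$ differs from this by at most $2\varepsilon\lambda$. ∎

### 4.3 The optimal number of stencils

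**Theorem 6 (Genre matrix).** *For fixed $\varepsilon\in(0,1)$ and large $r$, we have $w(G_r,\varepsilon)=\Theta(r\log\log r)$ and*

$$s_k(G_r,\varepsilon)=\begin{cases}\Theta(r\log\log r/k)&\text{if }2\le k\le\log\log r,\\[2pt] \Theta(r/\log k)&\text{if }(\log\log r)^2\le k\le2^r.\end{cases}$$

*Proof.* **Lower bounds.** Take a factorization as in Section 4.2. We show that $d\ge cr\log\log r$, and may assume $d\le r^2$.

Call a nonempty set $P\subset\mathbb Z^d$ *$n$-admissible* if its $\ell_\infty$ diameter is less than the integer $n$ and its $\|\cdot\|$ diameter is at most $n^{3/2}$. Such a set has at most $n^d$ elements, so

$$\Phi(P,n):=\frac{\log|P|}{\log(2n)}\le d .$$

Suppose that $P$ is $n$-admissible and $\log^2r\le n\le r^{1/6}$. We construct a $2n^2$-admissible set whose potential $\Phi$ is larger by $cr$.

First put $P'=P+nP$. The elements of $P$ are distinct modulo $n$, so $|P'|=|P|^2$. The $\ell_\infty$ diameter of $P'$ is at most $n^2-1$, and its $\|\cdot\|$ diameter is at most $2n^{5/2}$.

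Next let $\lambda=\lceil5n^{5/2}/(1-\varepsilon)\rceil$, which is at most $\sqrt r$. Apply Lemma 3 to $Q_\lambda$ with

$$A=\lceil8/(1-\varepsilon)\rceil+1,\qquad t=\lfloor\tfrac14\log_An\rfloor .$$

The set $Q=Q_\lambda^{[t]}$ has the following properties:

- It has at least $e^{\kappa rt}$ elements, at mutual distance at least $\frac52n^{5/2}$.
- Its $\|\cdot\|$ diameter is $O(n^{11/4})$.
- Its $\ell_\infty$ diameter is $O(n^{3/2}\sqrt{\log r})$, which is at most $n^2$.

Hence $P''=P'+Q$ is $2n^2$-admissible. The separation of $Q$ exceeds the $\|\cdot\|$ diameter of $P'$, so $|P''|=|P|^2|Q|$. Since $\log(4n^2)=2\log(2n)$, we get

$$\Phi(P'',2n^2)\ge\Phi(P,n)+\frac{\kappa rt}{2\log(2n)}\ge\Phi(P,n)+cr .$$

Start with $P=\{0\}$ and $n_0=\lceil\log^2r\rceil$. After $j$ steps the parameter satisfies $2n_j=(2n_0)^{2^j}$. We can therefore make $\Omega(\log\log r)$ steps before it exceeds $r^{1/6}$. This proves $d\ge cr\log\log r$. By (1), $s_k\ge cr\log\log r/k$ for every $k$.

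A sum of $s$ stencils gives a matrix $B$ with at most $k^s$ distinct columns. Lemma 5 with $\lambda=1$ therefore gives $s_k\ge\kappa r/\log k$.

**Upper bounds.** Let $h=\lceil3/\varepsilon\rceil$. Put $\lambda_0=\lambda_1=2$, and $\lambda_{j+1}=\lambda_j^{24/23}$ for $j\ge1$. Choose $L=O(\log\log r)$ with $\lambda_{L+1}>r$.

Given $y$ with $\|y\|_1\le1$, split $z=ry$ into pieces $z^{(0)},\dots,z^{(L)}$. The piece $z^{(0)}$ holds the entries of magnitude below $2$. For $j\ge1$, the piece $z^{(j)}$ holds those of magnitude in $[\lambda_j,\lambda_{j+1})$.

Every piece satisfies $\sum_i|z^{(j)}_i/\lambda_j|^{24}\le r$. This is clear for $j=0$. For $j\ge1$ it follows from

$$\|z^{(j)}/\lambda_j\|_\infty^{23}\le\lambda_j\qquad\text{and}\qquad\|z^{(j)}/\lambda_j\|_1\le r/\lambda_j .$$

Let $u^{(j)}$ be $hz^{(j)}/\lambda_j$ rounded toward zero. This changes an entry $z_i$ by at most $2/h$ at level $0$, and by at most $|z_i|/h$ at the other levels. The total change in $z$ is at most $3r/h$ in $\ell_1$. Lemma 4, with $b(0)=0$, now gives

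$$\Big|\langle x,y\rangle-\sum_{l=1}^N\sum_{j=0}^L\frac{\lambda_j}{hr}\,a_l(x)\,b_l(u^{(j)})\Big|\le\varepsilon . \tag{4}$$

For $y=y_S$ only one level is present. The $l$-th term of (4) is therefore $a_l(x)$ times a function of $S$ with at most $V=34h(L+1)$ nonzero values. Separate the two nonzero values of $a_l$, and split the $V$ values into groups of at most $k-1$. This uses at most $2N\lceil V/(k-1)\rceil$ stencils in total. It proves the first case and, by (1) with $k=2$, the upper bound on $w$.

For the second case, let one stencil handle $g$ consecutive values of $l$. It needs at most $3^g$ row clusters and $(L+1)(34h+1)^g$ column clusters. When $k\ge(\log\log r)^2$ we can take $g\ge c\log k$. This gives $\lceil N/g\rceil=O(r/\log k)$ stencils. ∎

The construction is not specific to uniform weights. Each of the $N(L+1)$ terms in (4) is a sum of $O(1)$ weighted rectangles. So $O(r\log\log r)$ stencils of size $2\times2$ suffice when movies have arbitrary genre weights with $\|y\|_1\le1$.

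## 5 Worst-Case Matrices

In Section 4 we had to add $\lambda$ labels to obtain $e^{\Omega(r)}$ separated vectors at scale $\lambda$. For random columns we will find that many separated vectors inside $\{0,1\}^d$ itself. The reason is a generalization argument: a decoder that fits many random columns must also fit a substantial set of unseen ones. This lets us combine many more scales.

### 5.1 Geometric tools

Let $\gamma$ denote standard Gaussian measure and $g$ a standard Gaussian vector. The Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{v\in K}\langle v,g\rangle$, and $K^\circ$ denotes its polar. We use the following published results. The first three can be found in [3], and the constants are absolute.

- **(G1) Figiel–Tomczak-Jaegermann and Pisier.** Every symmetric convex body $D\subset\mathbb R^d$ has an invertible linear image $TD$ with $\omega(TD),\ \omega((TD)^\circ)\le C\sqrt{d\log(2d)}$.
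- **(G2) Sudakov and dual Sudakov.** A bounded set $K$ can be covered by at most $\exp(C\omega(K)^2/R^2)$ Euclidean balls of radius $R$. For any seminorm $\|\cdot\|_*$, a Euclidean ball of radius $R$ can be partitioned into at most $\exp(CR^2(\mathbb E\|g\|_*)^2/\eta^2)$ sets of $\|\cdot\|_*$ diameter at most $\eta$.
- **(G3) Prékopa.** Marginals of log-concave functions are log-concave.
- **(G4) Cordero-Erausquin, Fradelizi, Paouris and Pivovarov** [8, Theorem 1.2, after scaling]. Let $x_1,\dots,x_m$ be independent and uniform on a Borel set of given positive finite volume. For each $\tau>0$, the quantity $\mathbb E\,\gamma\{g:\max_a|\langle x_a,g\rangle|\le\tau\}$ is largest when the set is a centered Euclidean ball.

Fix a $1/r$-net $\mathcal N$ inside the Euclidean unit ball of $\mathbb R^r$, with $|\mathcal N|\le(3r)^r$. Let $\mu$ be the distribution of the net point nearest to a uniform point of the ball.

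**Lemma 7 (Test rows).** *For each $\theta\in(0,1)$ there is $\delta>0$ such that the following holds for large $r$. Let $r^{1/4}\le q\le r^{1/2}$ and $m=\lceil e^q\rceil$. Every $Z\subseteq\mathcal N$ with $\mu(Z)\ge e^{-\delta r}$ contains points $z_1,\dots,z_m$, not necessarily distinct, such that for all $t\in\mathbb R^m$,*

$$\gamma\big\{g:\ |\langle z_a,g\rangle-t_a|\le\theta\sqrt{2q}\ \text{ for all }a\big\}\le e^{-\delta r}. \tag{5}$$

*Proof.* Choose $\rho<1$ with $\theta<\rho^3$. Choose $\delta>0$ so that $e^{-\delta}\ge\rho$ and, for large $r$,

$$\gamma\{g:|g|\notin[\rho\sqrt r,\,r]\}\le e^{-2\delta r}.$$

Draw $x_1,\dots,x_m$ independently and uniformly from the points of the ball whose nearest net point lies in $Z$. This set has the volume of a ball of radius $\rho'\ge\rho$. Put $\tau=\theta\sqrt{2q}+1$. For large $r$ we have $\tau/\rho^2\le\rho\sqrt{2q}-1$.

Let $U$ be uniform in the unit ball. Its first coordinate has density at least $\frac12(1-u^2)^{r/2}$ at $u\in[-1,1]$. For fixed $g$ with $|g|\ge\rho\sqrt r$, it follows that

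$$\Pr\big(|\langle\rho'U,g\rangle|>\tau\big)\ge\Pr\Big(|U_1|>\frac{\rho\sqrt{2q}-1}{\sqrt r}\Big)\ge\frac{(1-2\rho^2q/r)^{r/2}}{\sqrt r}\ge\frac{e^{-\rho^2q-2}}{\sqrt r}.$$

So $m$ independent copies of $U$ all satisfy $|\langle\rho'U,g\rangle|\le\tau$ with probability at most

$$\exp\big(-r^{-1/2}e^{(1-\rho^2)q-2}\big)\le e^{-2\delta r}.$$

By (G4) and Fubini's theorem, some outcome of the $x_a$ has $\gamma\{g:\max_a|\langle x_a,g\rangle|\le\tau\}\le2e^{-2\delta r}$.

Let $z_a$ be the net point nearest to $x_a$. When $|g|\le r$ we have $|\langle z_a-x_a,g\rangle|\le1$. Hence the left side of (5) is at most $3e^{-2\delta r}\le e^{-\delta r}$ at $t=0$. As a function of $t$ it is even, and it is log-concave by (G3). It is therefore largest at $t=0$. ∎

### 5.2 A multiscale random matrix

Fix $\xi\in(0,1)$ such that $1/\xi$ is an integer and

$$\theta:=(\varepsilon+2\xi)\sqrt{1+2\xi}<1 .$$

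Take $\delta$ from Lemma 7. Put $\ell=\log r$ and $J=\lfloor\ell/(44\log\ell)\rfloor$. For each level $j=1,\dots,J$, set

$$q_j=r^{1/2}\ell^{-11j},\qquad m_j=\lceil e^{q_j}\rceil,\qquad n_j=\lceil e^{(1+2\xi)q_j}\rceil,\qquad\sigma_j=\sqrt{2(1+2\xi)q_j}.$$

Note that $q_j\ge r^{1/4}$. Draw independent standard Gaussian vectors $g_{ji}\in\mathbb R^r$ for $j\le J$ and $i\le n_j$. Define

$$Z=\{z\in\mathcal N:|\langle z,g_{ji}\rangle|\le\sigma_j\text{ for all }j,i\},\qquad M_{z,(j,i)}=\frac{\langle z,g_{ji}\rangle}{\sigma_j}\quad(z\in Z). \tag{6}$$

The matrix $M$ has rank at most $r$, and $\|M\|_\infty\le1$.

**Definition 8 (Decoder).** A *level-$j$ decoder* consists of a dimension $d\le r\ell$, an ellipsoid $E\subset\mathbb R^d$ with arbitrary center, and pairs $(z_a,f_a)\in\mathcal N\times\mathbb R^d$ for $a\le m_j$.

A label $b\in\{0,1\}^d$ is *valid* if $b\in E$ and $-2\le\langle f_a,b\rangle<2$ for all $a$. Write $\lfloor t\rfloor_\xi=\xi\lfloor t/\xi\rfloor$. The *decoded set* consists of all $g\in\mathbb R^r$ for which some valid $b$ satisfies

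$$\big|\langle z_a,g\rangle/\sigma_j-\lfloor\langle f_a,b\rangle\rfloor_\xi\big|\le\varepsilon+\xi\qquad\text{for all }a .$$

The family of decoded sets does not depend on the Gaussian sample.

**Lemma 9 (Generalization).** *With probability tending to one as $r\to\infty$, both of the following hold.*

1. *$\mu(Z)\ge1/2$.*
2. *For every $j$, every level-$j$ decoded set that contains at least $m_jr^4$ of the vectors $g_{ji}$ has Gaussian measure greater than $e^{-\delta r/2}$.*

*Proof.* By the Gaussian tail bound, a fixed $z\in\mathcal N$ lies outside $Z$ with probability at most

$$\sum_j\frac{2n_je^{-\sigma_j^2/2}}{\sqrt{2\pi}\,\sigma_j}\le\sum_j\frac2{\sigma_j}=o(1).$$

Markov's inequality gives the first assertion.

For the second, let $\Gamma=\xi\mathbb Z\cap[-2,2]$. A decoded set is determined by the following data:

- the dimension $d$ and the points $z_a$;
- the set $E\cap\{0,1\}^d$;
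- the sets $\{(b,t)\in\{0,1\}^d\times\Gamma:\langle f_a,b\rangle\ge t\}$.

Polynomials of degree at most two on $\mathbb R^d$ form a space of dimension at most $(d+1)^2$. By Section 3.2, the number of level-$j$ decoded sets is therefore at most

$$\sum_{d\le r\ell}(3r)^{rm_j}\,(2^d+1)^{(d+1)^2}\,(2^d|\Gamma|+1)^{(d+1)m_j}\le e^{u},\qquad u:=m_jr^4 .$$

A fixed set of measure at most $e^{-\delta r/2}$ contains at least $u$ of the $n_j$ sample points with probability at most $(n_je^{-\delta r/2})^u\le e^{-\delta ru/4}$. A union bound over the sets and the levels completes the proof. ∎

### 5.3 Lower bound

**Theorem 10 (Worst case).** *For each $\varepsilon\in(0,1)$ and all large $r$, there is a finite matrix $M$ of rank at most $r$, with $\|M\|_\infty\le1$, such that for every $k\ge2$,*

$$k\,s_k(M,\varepsilon)\ \ge\ w(M,\varepsilon)\ \ge\ c\,\frac{r\log r}{\log\log r}.$$

*Proof.* Take the matrix (6) for a sample satisfying Lemma 9. Suppose that $\|M-FB\|_\infty\le\varepsilon$, with inner dimension $d$. We may assume $d\le r\ell$. Write $f_z$ for the rows of $F$ and $b_{ji}$ for the columns of $B$. Then $|\langle f_z,b_{ji}\rangle|<2$ for all rows and columns.

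**Step 1: a Euclidean structure.** Let $D$ be the convex hull of the vectors $\pm b_{ji}$ and a small centered ball. Choose the ball small enough that every $f_z$ lies in $2D^\circ$. Take $T$ from (G1), so that both widths are at most $W=C\sqrt r\,\ell$.

Put $\tilde f_z=T^{-\top}f_z$. Then $\langle\tilde f_z,Tb\rangle=\langle f_z,b\rangle$ and $\tilde f_z\in2(TD)^\circ$. Every point $v$ of a symmetric set $K$ has $|v|\le\sqrt{\pi/2}\,\omega(K)$, so $|\tilde f_z|\le3W$.

**Step 2: localizing the rows.** By (G2), the vectors $\tilde f_z$ are covered by at most $e^{\delta r/2}$ balls of radius $R_0=CW/\sqrt r$. One of these balls contains $\tilde f_z$ for a set of rows $Z_0$ with

$$\mu(Z_0)\ge\tfrac12e^{-\delta r/2}\ge e^{-\delta r}.$$

Its center $f_0$ satisfies $|f_0|\le CW$.

For each level $j$, choose $m_j$ test rows in $Z_0$ by Lemma 7 with $q=q_j$. Let $\|v\|_j$ be the maximum of $|\langle f_z,v\rangle|$ over these rows.

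**Step 3: many labels at each level.** By (G2), the body $TD$ is covered by at most $e^{\xi q_j}$ balls of radius $R_j=CW/\sqrt{q_j}$. One of them contains $Tb_{ji}$ for at least $e^{(1+\xi)q_j}\ge m_jr^4$ indices $i$. Let $E_j$ be its preimage under $T$.

The ellipsoid $E_j$ and the pairs $(z,f_z)$ for the level-$j$ test rows form a decoder. For each of the indices just found, $b_{ji}$ is valid and $g_{ji}$ belongs to the decoded set $Y_j$. Lemma 9 gives $\gamma(Y_j)>e^{-\delta r/2}$.

Let $Q_j$ be a maximal set of valid labels at mutual $\|\cdot\|_j$ distance greater than $\xi$. Every valid label is within $\xi$ of a member of $Q_j$, and their rounded values then also differ by at most $\xi$. Since $(\varepsilon+2\xi)\sigma_j=\theta\sqrt{2q_j}$, the set $Y_j$ is covered by $|Q_j|$ sets of the form in (5). Hence

$$|Q_j|\ge e^{\delta r/2}.$$

By validity, $Q_j$ has $\|\cdot\|_j$ diameter at most $4$.

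**Step 4: hiding each level from the later ones.** Fix $j<J$ and put $\eta=\ell^{-3}$. Let $\|v\|_*$ be the maximum of $|\langle\tilde f_z-f_0,v\rangle|$ over the test rows of all levels greater than $j$.

There are at most $Jm_{j+1}\le e^{2q_{j+1}}$ such rows, and each has $|\tilde f_z-f_0|\le R_0$. Thus $\mathbb E\|g\|_*\le CR_0\sqrt{q_{j+1}}$.

Use (G2) to partition the ball $TE_j$ into sets of $\|\cdot\|_*$ diameter at most $\eta/2$. The logarithm of their number is at most

$$\frac{CR_j^2R_0^2\,q_{j+1}}{\eta^2}\le C\,\frac{W^4}{r}\cdot\frac{q_{j+1}}{q_j}\cdot\ell^6\le\frac{Cr}{\ell}.$$

On $TE_j$, the function $\langle f_0,\cdot\rangle$ ranges over an interval of length $2|f_0|R_j\le r^2$. Refine the partition by cutting this interval into pieces of length at most $\eta/2$. There are still only $e^{o(r)}$ parts.

Keeping the part that contains the most points of $TQ_j$, we obtain $Q_j'\subseteq Q_j$ with

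$$|Q_j'|\ge e^{\delta r/4},\qquad\|b-b'\|_{j'}\le\eta\quad\text{for all }b,b'\in Q_j'\text{ and }j'>j .$$

For the last level put $Q_J'=Q_J$.

**Step 5: adding the levels.** Apply Lemma 3 to $Q_j'$ and $\|\cdot\|_j$, with $A=8/\xi+1$ and $t=\lfloor\log_A\ell\rfloor$. The set $P_j=(Q_j')^{[t]}$ has the following properties:

- It consists of at least $e^{\delta rt/4}$ integer vectors in $[0,\ell]^d$.
- Its elements are at mutual $\|\cdot\|_j$ distance at least $\xi/2$.
- Its $\|\cdot\|_{j'}$ diameter is at most $\ell^{-2}$ for every $j'>j$.

We claim that the sums $v_1+\dots+v_J$ with $v_j\in P_j$ are all distinct. Suppose two different sequences have the same sum, and let $j$ be the last level at which they differ. Then

$$\xi/2\le\|v_j-v_j'\|_j\le\sum_{i<j}\|v_i-v_i'\|_j\le J\ell^{-2},$$

which is false for large $r$.

All these sums are integer vectors in $[0,\ell^2]^d$. Since $tJ\ge c\ell$, we conclude that

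$$d\log(\ell^2+1)\ge\delta rtJ/4\ge cr\ell .$$

This proves the bound on $w$. The bound on $s_k$ follows from (1). ∎

### 5.4 Approximation guarantee

The lower bound is nearly attained by rounding a factorization and applying Toom's multiplication scheme [18]. We include this classical argument for completeness.

**Proposition 11 (Upper bound).** *Fix $\varepsilon\in(0,1)$ and $\zeta>0$. Every matrix $M$ of rank at most $r$, where $r\ge2$, with $\|M\|_\infty\le1$ satisfies*

$$w(M,\varepsilon)\le Cr\log r\qquad\text{and}\qquad s_2(M,\varepsilon)\le C_{\varepsilon,\zeta}\,r(\log r)^{1+\zeta}.$$

*Proof.* We may assume $M\ne0$. In a rank factorization $M=XY$, change basis so that a full-size square submatrix of $X$ with the largest absolute determinant becomes the identity. Cramer's rule gives $\|X\|_\infty\le1$. The rows of $Y$ are now rows of $M$, so $\|Y\|_\infty\le1$.

Round both factors toward zero to multiples of $2^{-p}$, where $p=\lceil\log_2(2r/\varepsilon)\rceil$. Each entry of the product changes by at most $\varepsilon$. Expanding the positive and negative parts of $Y$ in binary proves the first bound.

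For the second, let $R(p)$ be the least number of weighted rectangles that sum to the multiplication table $(uv)$, where $u,v$ range over the integers of magnitude at most $2^p$. A weighted rectangle is a $2\times2$ stencil, so $s_2(M,\varepsilon)\le rR(p)$.

Fix an integer $t\ge2$. Using digits in base $2^{\lceil p/t\rceil}$, write $u$ and $v$ as the values at that base of integer polynomials $P_u$ and $P_v$ of degree less than $t$. By interpolation, $uv$ is a fixed linear combination of the products $P_u(i)P_v(i)$ for $0\le i\le2t-2$. Each factor is an integer of magnitude at most $2^{\lceil p/t\rceil+C_t}$. Therefore

$$R(p)\le(2t-1)\,R(\lceil p/t\rceil+C_t).$$

This gives $R(p)=O_t(p^{\log_t(2t-1)})$. It remains to choose $t$ with $\log_t(2t-1)\le1+\zeta$. ∎

For fixed $k\ge2$ and $\varepsilon\in(0,1)$, Theorem 10 and Proposition 11 together give

$$\max\big\{s_k(M,\varepsilon):\operatorname{rank}M\le r,\ \|M\|_\infty\le1\big\}=r(\log r)^{1+o(1)} .$$

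## 6 Discussion

Replacing one large co-clustering by a sum of fixed-size stencils shrinks the tables, but it can lengthen the labels. At constant entrywise error, the labels grow by a factor $\Theta(\log\log r)$ for the genre matrix and by a factor $(\log r)^{1+o(1)}$ in the worst case. These are limits on what the model can represent, so they apply to every fitting algorithm and every prior.

The results are asymptotic and concern the maximum error. They give no lower bound for root mean square error, which is what the experiments in [6] measure.

Two questions remain open. First, the worst-case binary width lies between $cr\log r/\log\log r$ and $Cr\log r$, and we have not closed this gap. Second, slowly growing stencils remove the loss for the genre matrix. We do not know whether stencils of size polylogarithmic, or even polynomial, in $r$ achieve $O(r)$ label bits for every bounded matrix of rank $r$.
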